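# The Optimal Winning Margin in Coopetitive Polymatrix Games with Consistent and Persistent Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated coopetitive polymatrix game, a manipulator may pay to alter the payoffs that her opponents receive from her, and she wins if her long-run payoff is the highest. Mahesh, Bishop, Dinh and Tran-Thanh gave sufficient conditions for winning against consistent and persistent opponents, based on making target actions dominant. We determine the supremum $V$ of the long-run margins that can be guaranteed almost surely, over all adaptive and randomized policies. The formula holds for two or more opponents and any deterministic feedback, provided the manipulator knows the game and each opponent's type. Against consistent opponents she can win if and only if $V\ge0$. If some opponents are persistent, she can win when $V>0$ and cannot when $V<0$.

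For a fixed number of players, we also give polynomial-time policies that match every dominance solvable policy up to an arbitrarily small loss, and that can be better by an arbitrarily large amount against persistent opponents. For a fixed number of consistent opponents, $V$ has a fully polynomial additive approximation scheme. With a persistent opponent and payoff feedback, deciding whether the manipulator can win is coNP-hard already for three players.

## 1 Introduction

A firm that wants to lead its market may have to subsidize its rivals, because its own profit depends on what they do. Each subsidy hurts it twice: it loses the money, and a rival gains it. Mahesh, Bishop, Dinh and Tran-Thanh [1] model this tension as a repeated polymatrix game in which one player, the *manipulator*, can change at a cost the payoffs that the others receive from her. Two weak assumptions on the opponents underlie their main results:

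- **(Consistent agent)** If one action is her unique best response in every round, she plays it with limiting frequency one.
- **(Persistent agent)** If one action is her unique best action in hindsight at all sufficiently late times, she plays it with limiting frequency one.

The main theorem of [1] (Theorem 4.1, with its variant Theorem 4.2) concerns *dominance solvable policies*. Such a policy repeats one action and one manipulation, chosen to make a target profile dominant or iteratively dominant. If the manipulator is ahead at that profile, she wins almost surely.

This condition is only sufficient. When it fails, she might still win by randomizing, by reacting to her observations, or by leaving an expensive opponent uncontrolled. We account for all such possibilities. Throughout, she knows the game and the opponents' types, and the horizon is infinite. Our contributions are as follows.

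- We give a formula for the optimal long-run margin $V$, for any number $n\ge2$ of consistent or persistent opponents and any deterministic feedback (Theorem 4.1). The converse covers every policy, including those with unbounded manipulations. It uses opponents who observe their own payoff vectors, as Follow the Leader does. The sign of $V$ decides whether she can win, except possibly when $V=0$ and some opponent is persistent.
- We introduce *compensation policies*, which can be found in polynomial time for fixed $n$ (Theorem 4.2). They match every dominance solvable policy up to an arbitrarily small loss. If the opponents are persistent and her feedback identifies the target profile, they pay only for making it a Nash equilibrium among the opponents.
- For fixed $n$, we show that $V$ is efficiently computable without feedback, and efficiently approximable when all opponents are consistent. With payoff feedback and a persistent opponent, deciding whether she can win is coNP-hard (Theorem 4.3).
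- We determine the trade-off between margin and manipulation cost (Corollary 5.1), and solve two examples (Sections 6 and 7).

### 1.1 Related Work

The closest work is [1], whose model and opponent types we adopt.

Monderer and Tennenholtz [2] showed that promises which are never paid at the target can implement a Nash equilibrium. Zhang et al. [3] use payments of this kind to steer no-regret learners. Later work studies a principal who combines payments with signals [4], and payments between learners [5]. In [2, 3, 5], a payment may depend on the other players' current actions. Our manipulator cannot make such payments, and she may never learn those actions. Compensation policies are a delayed version of the idea of [2]. Securing agents one after another is the divide-and-conquer idea of Segal [6] and Winter [7], which also appears in the type-II policies of [1].

Without payments, Deng, Schneider and Sivan [8] relate play against a no-regret learner to the Stackelberg value, and D'Andrea [9] considers several learners. Vundurthy et al. [10] use linear programming to hold fictitious-play opponents at a chosen profile. Assos, Dagan and Rajaraman [11] prove hardness of optimizing against online learners. These works maximize the optimizer's own payoff. We maximize her lead over every opponent, in the worst case over the two classes of [1].

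Our optimal policies use approachability with partial monitoring [12, 13], and our converse borrows from that theory the comparison of indistinguishable i.i.d. opponents. The converse also uses a probabilistic analogue of the locking sequences of Blum and Blum [14]. Hardness of approachability in general was shown by Mannor and Tsitsiklis [15]. Our reduction uses the Motzkin–Straus theorem [16].

## 2 Preliminaries

Player 1 is the manipulator and has a finite action set $\mathcal A$. The opponents are $I=\{2,\dots,n+1\}$, where $n\ge2$. Opponent $i$ has a finite action set $S_i$. We write $S=\prod_{i\in I}S_i$ and $k=\max_i|S_i|$.

The original payoff of player $i$ is $u_i(a,s)$, a sum of entries of pairwise matrices $A_0^{(i,h)}$. Theorem 4.1 does not use this form and holds for arbitrary functions $u_i$. We rescale so that $|u_i|\le1$. Functions on $\mathcal A\times S$ are extended bilinearly to $\Delta(\mathcal A)\times\Delta(S)$.

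In round $t$ the manipulator chooses an action $a_t$ and matrices $A_t^{(i,1)}$, with rows indexed by $\mathcal A$. Simultaneously the opponents choose $s_t\in S$. Put

$$c_{i,t}=\|A_t^{(i,1)}-A_0^{(i,1)}\|_\infty,\qquad b_{i,t}(j)=(A_t^{(i,1)}-A_0^{(i,1)})(a_t,j),$$

where the norm is the largest absolute entry. Thus $|b_{i,t}(j)|\le c_{i,t}$. The manipulator receives $u_1(a_t,s_t)-\sum_hc_{h,t}$. The *payoff vector* of opponent $i$ is

$$p_{i,t}(j)=u_i(a_t,j,s_{-i,t})+b_{i,t}(j),$$

and she receives $p_{i,t}(s_{i,t})$. The manipulator's lead over $i$ in this round is

$$m_{i,t}=(u_1-u_i)(a_t,s_t)-b_{i,t}(s_{i,t})-\sum_{h\in I}c_{h,t}\ \le\ 2-\sum_{h\ne i}c_{h,t}.\tag{1}$$

## 3 Problem Setting

After each round the manipulator observes a signal $\sigma(a_t,s_t)$, where $\sigma$ is a known function. The model of [1] is *payoff feedback*, $\sigma=u_1$. A constant $\sigma$ means *no feedback*.

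A *policy* chooses her action and matrices as measurable functions of her past signals and a private random seed. Opponents may use the whole past play, and randomness independent of this seed.

Two distributions $\mu,\nu\in\Delta(S)$ are *indistinguishable*, written $\mu\sim\nu$, if $\sigma(a,\cdot)$ has the same law under both for every $a$.

**Winning the game.** Define

$$M_T=\min_{i\in I}\frac1T\sum_{t\le T}m_{i,t},\qquad M=\liminf_{T\to\infty}M_T.$$

We call $M$ the *margin*. A policy *guarantees* $v$ if $M\ge v$ almost surely against all opponents of the prescribed types. The manipulator *can win* if some policy guarantees $0$.

**Definition 1 (Opponent types).** Each opponent $i$ has a *leader* $\ell_i(T)\in S_i\cup\{\bot\}$.

- For a *consistent* opponent, it is the action that uniquely maximizes $p_{i,t}$ for every $t\le T$.
- For a *persistent* opponent, it is the unique maximizer of $\sum_{t\le T}p_{i,t}$.

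If there is no such action, $\ell_i(T)=\bot$. For both types we require that, almost surely, if $\ell_i(T)=j\in S_i$ for all large $T$, then $i$ plays $j$ with limiting frequency one.

One may instead impose this implication only when its premise has probability one for a fixed $j$, as [1] does for persistent agents. Our results hold under either reading. Our policies make the premise almost sure, and the opponents in our converse satisfy the implication on every play.

*Follow the Leader* (FTL) plays a maximizer of the sum of the past payoff vectors. It has both types on every play.

## 4 Winning Policies

The idea is as follows. The manipulator selects some opponents to control and treats the rest as adversaries. A consistent opponent is released forever by a single bad round, so her target must be dominant in every round. A persistent opponent looks only at cumulative payoffs, so a shortfall can be repaid after it is detected. Only undetectable shortfalls must be covered in advance, and those caused by opponents who are already controlled can be ignored. We show that no policy can improve on this reasoning.

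### 4.1 Designing Plans

**Definition 2 (Plan).** A *plan* $\pi$ consists of a set $B\subseteq I$ of *bound* opponents, a target $s_i^*\in S_i$ for each $i\in B$, and a linear order $\prec$ on $B$ in which consistent opponents come first. The other opponents are *free*. The plan is *complete* if $B=I$.

Let $S^\pi$ be the set of profiles in which every bound opponent plays her target. For bound consistent $i$, put $S_i^\pi=S$. For bound persistent $i$, put

$$S_i^\pi=\{s:\ s_h=s_h^*\text{ for all }h\prec i\}.$$

For $i\in B$, define

$$r_{ij}(a,s)=u_i(a,j,s_{-i})-u_i(a,s_i^*,s_{-i}),\qquad R_i(a)=\max_{j\in S_i,\ s\in S}r_{ij}(a,s)\in[0,2].$$

To manipulate $i$ at *level* $z\ge0$ is to add $z$ to column $s_i^*$ of $A_0^{(i,1)}$ and subtract $z$ from the other columns. This costs $z$, raises the advantage of the target by $2z$, and raises $i$'s payoff by at most $z$.

For $x\in\Delta(\mathcal A)$ and $\mu\in\Delta(S^\pi)$, the required level is

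$$d_i(x,\mu)=\begin{cases}0&i\text{ free},\\[2pt] \frac12\sum_ax(a)R_i(a)&i\text{ bound and consistent},\\[2pt] \frac12\max\{r_{ij}(x,\nu):j\in S_i,\ \nu\in\Delta(S_i^\pi),\ \nu\sim\mu\}&i\text{ bound and persistent}.\end{cases}$$

It lies in $[0,1]$. Finally, set

$$W_\pi(x,\mu)=\min_{i\in I}\ \min_{\nu\in\Delta(S^\pi),\ \nu\sim\mu}\Big[(u_1-u_i)(x,\nu)-d_i(x,\mu)-\sum_{h\in I}d_h(x,\mu)\Big],$$

$$V_\pi=\inf_{\mu\in\Delta(S^\pi)}\ \max_{x\in\Delta(\mathcal A)}W_\pi(x,\mu),\qquad V=\max_\pi V_\pi.$$

The maximum over $x$ exists because $W_\pi$ is Lipschitz in $x$. The plan with $B=\emptyset$ shows that $V\ge-2$.

### 4.2 Optimal Policies

**Theorem 4.1.** *Fix a game with $n\ge2$ opponents, a feedback function, and a type, consistent or persistent, for each opponent.*

*(a) For every $\varepsilon>0$, some policy guarantees $V-\varepsilon$. If all opponents are consistent, some policy guarantees $V$.*

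*(b) There is $p_0>0$, depending only on $n$ and $k$, with the following property. For every policy and every $\varepsilon>0$, there are opponents of the prescribed types against whom*

$$\mathbb P(M\le V+\varepsilon)\ge p_0.$$

*These opponents are deterministic, and each observes only her own past payoff vectors.*

*In particular, the manipulator can win if $V>0$ and cannot if $V<0$. Against consistent opponents she can win if and only if $V\ge0$.*

All proofs are in Appendix A.

**Remark.** For $\varepsilon>0$, the policy in (a) keeps each target's advantage bounded away from zero. It does so in every round for consistent opponents, and in the long-run average for persistent ones. The guarantee therefore also holds if a consistent opponent is replaced by one whose realized regret is almost surely sublinear. Likewise, a persistent opponent may be replaced by multiplicative weights with learning rate $t^{-1/2}$.

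Contrary to a proposition in Section 4.3 of [1], a no-regret agent need not be persistent, and we do not use that claim. Suppose one action always pays $0.6$ and another pays $1,0,1,0,\dots$. Consider an agent who takes the better action in each round while this pattern lasts, and starts a no-regret algorithm if it breaks. She has no regret, yet she plays the eventual leader only half of the time.

### 4.3 Compensation Policies

Complete plans admit an explicit policy. For a plan $\pi$ and a set $S'\subseteq S$, let $\mathrm{LP}(\pi,S')$ maximize $v$ over $x\in\Delta(\mathcal A)$, $d\in\mathbb R^I$ and $v\in\mathbb R$, subject to

$$\begin{aligned}
d_i&=0&&(i\text{ free}),\\
2d_i&=\textstyle\sum_ax(a)R_i(a)&&(i\text{ bound and consistent}),\\
2d_i&\ge r_{ij}(x,s)&&(i\text{ bound and persistent},\ j\in S_i,\ s\in S'\cap S_i^\pi),\\
v&\le(u_1-u_i)(x,s)-d_i-\textstyle\sum_hd_h&&(i\in I,\ s\in S'\cap S^\pi).
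\end{aligned}$$

For a complete plan with target profile $s^*$, put

$$[s^*]=\{s:\ \sigma(a,s)=\sigma(a,s^*)\text{ for all }a\}.$$

**Definition 3 (Compensation policy).** Let $\pi$ be complete, let $x$ be optimal in $\mathrm{LP}(\pi,[s^*])$, and let $\eta\in(0,1]$. Let $x^\eta$ be $(1-\eta)x$ plus $\eta$ times the uniform distribution. Draw the actions $a_t$ independently from $x^\eta$. Put $\chi_0=0$, and let $\chi_t$ be the indicator of $\sigma(a_t,s_t)\ne\sigma(a_t,s^*)$. In round $t$, manipulate

- each consistent $i$ at level $R_i(a_t)/2+\eta$;
- each persistent $i$ at level $d_i(x^\eta,s^*)+\eta+(|\mathcal A|/\eta)\chi_{t-1}$.

For comparison, recall the three-player policies of [1]. They repeat a pure action $a^*$ and fixed matrices. A type-I policy makes both targets strictly dominant given $a^*$. A type-II policy, used when player 3 is persistent, requires her target to be strictly best only against $a^*$ and player 2's target.

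**Theorem 4.2.** *For a complete plan $\pi$, the value of $\mathrm{LP}(\pi,[s^*])$ is $V_\pi$, and the compensation policy guarantees $V_\pi-(3n+7)\eta$. For fixed $n$, the best complete plan and its policy can be found in polynomial time. The margin of any dominance solvable policy of [1] is at most $V_\pi$ for some complete plan $\pi$.*

Under payoff feedback, $[s^*]=\{s^*\}$ whenever some $u_1(a,\cdot)$ is injective, which holds for generic payoff matrices. The level of a persistent opponent is then half her largest gain from a unilateral deviation at $s^*$. Her payoffs against other profiles no longer matter.

### 4.4 Computing the Optimal Margin

**Theorem 4.3.** *Let the payoffs be rational and $n$ be fixed.*

*(a) With no feedback, $V$ can be computed in polynomial time.*

*(b) If all opponents are consistent, then for any feedback, $V$ can be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

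*(c) For three-player polymatrix games with payoff feedback, a persistent player 2, and a player 3 of either type, deciding whether the manipulator can win is coNP-hard. An approximation scheme as in (b) does not exist for these games unless $\mathrm P=\mathrm{NP}$.*

A dominance solvable policy is a short, efficiently checkable certificate of a win. Unless $\mathrm{NP}=\mathrm{coNP}$, no family of such certificates covers all winnable games in the setting of (c). In the games used for (c), every complete plan has negative value. Whenever the manipulator can win those games, the winning plan leaves an opponent free.

## 5 Additional Objectives

The manipulator may also want to limit her long-run cost

$$c_\infty=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_{i\in I}c_{i,t}.$$

For real $\kappa$, define

$$V(\kappa)=\max_\pi\ \inf_{\mu\in\Delta(S^\pi)}\ \max_x\ \min\Big\{W_\pi(x,\mu),\ \kappa-\sum_hd_h(x,\mu)\Big\}.$$

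**Corollary 5.1.** *In the setting of Theorem 4.1, the following are equivalent for real $v$ and $c$.*

1. *For every $\varepsilon>0$, some policy ensures $M\ge v-\varepsilon$ and $c_\infty\le c+\varepsilon$ almost surely against all opponents of the prescribed types.*
2. *$V(v+c)\ge v$.*

## 6 Battle of the Buddies

The value $V$ scales with the payoffs, so we leave the examples unnormalized. In this game from [1], each of three players selects one of three events. The matrices are diagonal:

$$\begin{aligned}A_0^{(1,2)}&=\mathrm{diag}(3,2,1),&A_0^{(2,1)}&=\mathrm{diag}(2,3,1),&A_0^{(2,3)}&=\mathrm{diag}(1,3,2),\\ A_0^{(1,3)}&=\mathrm{diag}(3,1,2),&A_0^{(3,1)}&=\mathrm{diag}(2,1,3),&A_0^{(3,2)}&=\mathrm{diag}(1,2,3).\end{aligned}$$

The largest-margin policy given in [1] approaches margin $2$ at cost $1/2$. It needs only player 3 to be persistent.

Suppose both opponents are persistent and there is payoff feedback. Take $a=1$ and $s^*=(1,1)$. Against $a=1$, only $s^*$ gives the manipulator payoff $6$, so $[s^*]=\{s^*\}$. Each opponent earns $3$ there and would earn $0$ by deviating, so $d_2=d_3=0$. Compensation policies therefore approach margin $3$ with cost tending to zero. This is optimal among all policies, because $u_1-(u_2+u_3)/2\le3$ at every profile, which gives $V\le3$.

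## 7 Stag Hunt

The gain over dominance solvable policies can be arbitrarily large. Let the manipulator have one action, and let two persistent opponents choose from $\{0,1\}$. For $D>2$, set

$$u_1=\mathbf 1[s_2=0]+\mathbf 1[s_3=0],\qquad u_2=u_3=D\cdot\mathbf 1[s_2=s_3=1].$$

With payoff feedback, the target $(0,0)$ is identified by the signal, and neither opponent gains by deviating alone. Hence $V=2$.

With no feedback, $V\le2-D$. Indeed, if $(1,1)\in S^\pi$, then $V_\pi\le-D$. Otherwise some bound opponent has target $0$. The first such opponent $i$ has $(1,1)\in S_i^\pi$, so $2d_i\ge D$ and $V_\pi\le2-D$.

Thus no policy that ignores feedback guarantees more than $2-D$. This includes every dominance solvable policy, while compensation policies approach margin $2$.

## 8 Conclusions and Further Work

We have determined the optimal long-run margin against consistent and persistent opponents under any deterministic feedback. It is given by a choice of whom to control, at which actions, and in which order.

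We have not decided whether the manipulator can win when $V=0$ and some opponent is persistent. For no-regret opponents, the value for consistent opponents is a lower bound, but we have not determined the exact value. We have also not treated policies that depend on a known finite horizon, such as the batch coordination policies of [1].

## Appendix A Proofs

### A.1 Proof of Theorem 4.1(a)

We use two known results.

**Approachability [12, 13].** A player and an adversary repeatedly and simultaneously choose from finite sets $O$ and $S$. The payoff is a vector $g(o,s)$, and the player observes only her own choice and a signal determined by $(o,s)$. Suppose that for every $\mu\in\Delta(S)$ there is $\xi\in\Delta(O)$ such that $g(\xi,\nu)\ge0$ coordinatewise for all $\nu$ indistinguishable from $\mu$. Then the player has a randomized strategy such that, against every adversary, the distance from the average payoff to the nonnegative orthant tends to zero almost surely.

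**Hoffman's bound [17].** The distance from a point to a nonempty polyhedron $\{y:Ay\le b\}$ is at most a constant times the largest constraint violation. The constant depends on $A$ and the norm, but not on $b$.

Let $F\nu$ list the probabilities of all signals under $\nu$, for all $a\in\mathcal A$. The map $F$ is linear, and $\nu\sim\mu$ means $F\nu=F\mu$. Hoffman's bound gives a constant $C$ with the following property. For all $S'\subseteq S$, $\mu'\in\Delta(S')$ and $\nu\in\Delta(S)$, there is $\nu'\in\Delta(S')$ with $\nu'\sim\mu'$ and

$$\|\nu-\nu'\|_1\le C\big(\nu(S\setminus S')+\|F\nu-F\mu'\|_\infty\big).\tag{2}$$

Fix a plan with $V_\pi=V$. Let $\eta\in(0,1]$, or let $\eta=0$ if all opponents are consistent. Put $L=(n+5)C$.

**An auxiliary game.** An option $o\in O$ consists of an action $a$ and a number $z_i\in\{0,2\}$ for each bound persistent $i$. Set $z_i=R_i(a)/2$ for bound consistent $i$, and $z_i=0$ for free $i$. The signal is $\sigma(a,s)$. The payoff has a coordinate

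$$g_{ij}(o,s)=2z_i-r_{ij}(a,s)-\eta+L\,\mathbf 1[s\notin S_i^\pi]$$

for each bound persistent $i$ and $j\in S_i$. For each $i\in I$ it also has a coordinate

$$g_i(o,s)=(u_1-u_i)(a,s)-z_i-\sum_hz_h-V+(n+1)\eta+L\,\mathbf 1[s\notin S^\pi].$$

**The approachability condition.** Fix $\mu\in\Delta(S)$, and let

$$e=\min\{\nu(S\setminus S^\pi):\nu\sim\mu\}.$$

Take a minimizer and move its mass outside $S^\pi$ to a point of $S^\pi$. This gives $\mu'\in\Delta(S^\pi)$ with $\|F\mu-F\mu'\|_\infty\le e$.

Choose $x$ with $W_\pi(x,\mu')\ge V$, and write $d_i=d_i(x,\mu')$. Let $\xi$ draw $a$ from $x$, and draw $z_i$ for each bound persistent $i$ with mean $\min\{2,\ d_i+\eta+Ce\}$.

Let $\nu\sim\mu$. Applying (2) with $S'=S_i^\pi$ gives

$$r_{ij}(x,\nu)\le2d_i+2C\big(\nu(S\setminus S_i^\pi)+e\big).$$

If the mean of $z_i$ is $d_i+\eta+Ce$, it follows that $g_{ij}(\xi,\nu)\ge\eta$. If the mean is $2$, then $g_{ij}(\xi,\nu)\ge4-2-\eta\ge0$.

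Next put $e'=\nu(S\setminus S^\pi)$, so that $e'\ge e$. Applying (2) with $S'=S^\pi$ gives $\nu'\sim\mu'$ in $\Delta(S^\pi)$ with

$$(u_1-u_i)(x,\nu)\ge(u_1-u_i)(x,\nu')-4Ce'.$$

Every $z_h$ has mean at most $d_h+\eta+Ce'$. Therefore

$$g_i(\xi,\nu)\ge W_\pi(x,\mu')-V-4Ce'-(n+1)Ce'+Le'\ge0.$$

**The policy.** Run the approachability strategy. In round $t$, play the action of the selected option. Manipulate each bound persistent $i$ at level $z_i$, and each bound consistent $i$ at level $z_i+\max\{\eta,1/t\}$. Leave the free opponents' matrices unchanged. Almost surely, the average of every coordinate of $g$ has nonnegative lower limit.

The target of a bound consistent opponent is her unique best response in every round, so she plays it with frequency one.

We treat bound persistent opponents by induction along $\prec$. If all predecessors of $i$ play their targets with frequency one, the average of the last term of $g_{ij}$ tends to zero. The average of $2z_i-r_{ij}$ then has lower limit at least $\eta>0$. For $j\ne s_i^*$, this is the average advantage of $s_i^*$ over $j$. Hence $\ell_i(T)=s_i^*$ eventually, and $i$ plays her target with frequency one.

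Consequently the last term of $g_i$ also averages to zero. Since

$$m_{i,t}\ge(u_1-u_i)(a_t,s_t)-z_{i,t}-\sum_hz_{h,t}-(n+1)\max\{\eta,1/t\},$$

we obtain $M\ge V-2(n+1)\eta$ almost surely. This proves both claims. ∎

### A.2 Proof of Theorem 4.1(b)

Fix a policy, and let $\Omega$ be the probability space of its seed. A *script over* $S'\subseteq S$ is a sequence of profiles in $S'$. A seed and a script determine the play. We write $|w|$ for the length of a finite script and $ww'$ for concatenation.

Let $Z$ be a condition on the play up to a given round, such as "$\ell_i(T)=j$" or "$M_T\ge v$". Let $w$ be a finite nonempty script and $E\subseteq\Omega$ an event. We say that $Z$ is *$\delta$-locked at $(w,E)$ over $S'$* if, for every finite script $w'$ over $S'$,

$$\mathbb P\big(E\cap\{\text{under }ww',\ Z\text{ fails at some }T\text{ with }|w|\le T\le|ww'|\}\big)\le\delta.$$

This property is preserved when $E$ is shrunk or $w$ is extended by a script over $S'$. By averaging, the bound also holds for a random $w'$ that is independent of the seed.

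**Lemma A.1.** *Let $|v|\le2$ and $0<\delta\le1$. Suppose that, for some plan $\pi$ and script $w$:*

- *for every bound $i$, "$\ell_i(T)=s_i^*$" is $\delta$-locked at $(w,\Omega)$ over $S_i^\pi$;*
- *"$M_T\ge v$" is $\delta$-locked at $(w,\Omega)$ over $S^\pi$.*

*Then $V_\pi\ge v-K\delta$, where $K$ depends only on $n$ and $|S|$.*

*Proof.* Constants in $O(\delta)$ below depend only on $n$ and $|S|$. Fix $\mu\in\Delta(S^\pi)$, and put

$$\Lambda=\sum_{t\le|w|}\Big(4+2\sum_hc_{h,t}\Big).$$

This finite random variable bounds the absolute contribution of the first $|w|$ rounds to $\sum_t(m_{i,t}-v)$, and to the difference between any two cumulative payoffs of an opponent. Choose $N$ with $\mathbb P(\Lambda>\delta N)\le\delta$.

For $\nu\sim\mu$, consider the experiment in which $w$ is followed by $N$ independent draws from $\nu$. Bars denote averages over these $N$ rounds. Given the seed and the past signals, $a_t$ is determined, and the law of the next signal does not depend on the choice of $\nu\sim\mu$. By induction, the joint law of the seed and the signals is the same in all these experiments. So is the law of the manipulator's actions and matrices.

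Let $x$ be the expected empirical distribution of her actions in the $N$ rounds. Since $s_t$ is independent of $a_t$, the expected average of any function $f(a_t,s_t)$ is $f(x,\nu)$. We write $d_i=d_i(x,\mu)$.

*Truncating the costs.* If $\nu\sim\mu$ is supported on $S^\pi$, then with probability at least $1-2\delta$,

$$\Lambda\le\delta N\quad\text{and}\quad\bar m_i\ge v-\delta\ \text{ for all }i.\tag{3}$$

Averaging (1) over $i$ shows that (3) implies $-3\le2-(1-1/n)\sum_h\bar c_h$. As $n\ge2$, the event $G=\{\sum_h\bar c_h\le10\}$ has probability at least $1-2\delta$. Define

$$\kappa_i=\mathbb E[\mathbf 1_G\bar c_i],\qquad\gamma_i=\begin{cases}\mathbb E\big[\mathbf 1_G(\bar b_i(s_i^*)+\bar c_i)\big]&i\text{ bound},\\0&i\text{ free}.\end{cases}$$

These numbers and $\mathbb P(G)$ are the same for all $\nu\sim\mu$, and $\gamma_i\le2\kappa_i$.

We use the following fact twice. Suppose $|Y_0|\le2$, $|Y_1|\le20$ on $G$, and $Y_0+Y_1\ge y$ with probability at least $1-2\delta$, where $|y|\le3$. Then

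$$\mathbb E[Y_0+\mathbf 1_GY_1]\ge y-100\delta.\tag{4}$$

Indeed, the integrand is at least $y$ outside an event of probability at most $4\delta$, and is always at least $y-25$.

*Bound persistent opponents.* Let $\nu\sim\mu$ be supported on $S_i^\pi$, and let $j\in S_i$. With probability at least $1-2\delta$, we have $\Lambda\le\delta N$ and the final leader is $s_i^*$. On this event,

$$-\bar r_{ij}+\bar b_i(s_i^*)+\bar c_i\ \ge\ -\bar r_{ij}+\bar b_i(s_i^*)-\bar b_i(j)\ \ge\ -\delta.$$

By (4), $\gamma_i\ge r_{ij}(x,\nu)-101\delta$. Maximizing over $j$ and $\nu$ gives $\gamma_i\ge2d_i-O(\delta)$.

*Bound consistent opponents.* Fix one of the $N$ rounds, say $t$, and a profile $s\in S$. Run the experiment for $\mu$ through round $t-1$, and play $s$ in round $t$. The manipulator's choices in round $t$ do not depend on $s$. The lock over $S$ implies that, with probability at least $1-\delta$,

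$$b_{i,t}(s_i^*)+c_{i,t}\ge\max_jr_{ij}(a_t,s).$$

By a union bound over $s$, the left side is at least $R_i(a_t)$ with probability at least $1-|S|\delta$. It is always nonnegative, and $R_i\le2$. Therefore

$$\mathbb E\big[\mathbf 1_G(b_{i,t}(s_i^*)+c_{i,t})\big]\ge\mathbb E R_i(a_t)-2(|S|+2)\delta.$$

Averaging over $t$ again gives $\gamma_i\ge2d_i-O(\delta)$.

For free opponents $d_i=0$. Thus, for every $i\in I$,

$$\gamma_i\ge2d_i-O(\delta),\qquad\kappa_i\ge d_i-O(\delta).\tag{5}$$

*The margin.* Let $\nu\sim\mu$ be supported on $S^\pi$. By the definition of $m_{i,t}$,

$$\bar m_i\le\overline{u_1-u_i}-\sum_{h\ne i}\bar c_h-\mathbf 1[i\in B]\big(\bar b_i(s_i^*)+\bar c_i\big).$$

Together with (3) and (4), this gives

$$(u_1-u_i)(x,\nu)-\sum_{h\ne i}\kappa_h-\gamma_i\ge v-101\delta.$$

By (5), $W_\pi(x,\mu)\ge v-O(\delta)$. Since $\mu$ was arbitrary, the lemma follows. ∎

We now prove part (b). Put $v=V+\varepsilon$. By (1), $M\le2$ always, so if $v>2$ we can let all opponents use FTL. Assume therefore that $|v|\le2$. Set

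$$\alpha=\frac1{4(nk+1)},\qquad p_0=\frac{\alpha^n}4.$$

Choose $\delta>0$ such that

$$\delta\le\alpha^{n+1},\qquad n\delta\le\alpha^n/4,\qquad K\delta\alpha^{-(n+1)}<\varepsilon.$$

**Step 1: consistent opponents.** For a finite nonempty script $w$, let $f(w)$ be the expected number of consistent opponents with $\ell_i(|w|)=\bot$. Choose $w$ with $f(w)\ge\sup f-\delta$.

A consistent opponent's leader can change only to $\bot$, and then it stays there. Hence, under any extension of $w$, each such leader changes after round $|w|$ with probability at most $\delta$.

Partition $\Omega$ according to the consistent opponents' leaders at round $|w|$, and let $E$ be a most likely cell. If there are $n_c$ consistent opponents, then $\mathbb P(E)\ge(k+1)^{-n_c}\ge\alpha^{n_c}$.

Let $\pi$ bind, in any order, the consistent opponents whose leader on $E$ is an action, with that action as target. For each of them, "$\ell_i(T)=s_i^*$" is $\delta$-locked at $(w,E)$ over $S$. On $E$, the other consistent opponents have leader $\bot$ from round $|w|$ on.

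**Step 2: persistent opponents.** Call $(ww',E')$ a *refinement* of $(w,E)$ if $w'$ is a finite script over $S^\pi$, $E'\subseteq E$, and $\mathbb P(E')\ge\alpha\mathbb P(E)$.

Suppose that, for some free persistent $i$ and some $j\in S_i$, the condition "$\ell_i(T)=j$" is $\delta$-locked over $S^\pi$ at a refinement. Append $i$ to the plan with target $j$, and replace $(w,E)$ by that refinement. The new set $S_i^\pi$ is the old $S^\pi$, and all earlier locks are preserved.

Repeat until no such step is possible. There are at most $n-n_c$ steps. At the end, $\mathbb P(E)\ge\alpha^n$, and for every bound $i$ the condition "$\ell_i(T)=s_i^*$" is $\delta$-locked at $(w,E)$ over $S_i^\pi$. From now on $\pi$, $w$ and $E$ are fixed.

The condition "$M_T\ge v$" is not $\delta$-locked over $S^\pi$ at any refinement $(ww',E')$. Otherwise, condition the seed on $E'$, which has probability at least $\alpha^{n+1}$. The resulting policy satisfies the hypotheses of Lemma A.1 at $ww'$, with $\delta\alpha^{-(n+1)}$ in place of $\delta$. This gives $V_\pi>v-\varepsilon=V$, a contradiction.

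Call "$M_T\ge v$" and the conditions "$\ell_i(T)=j$", for free persistent $i$ and $j\in S_i$, the *tests*. There are at most $nk+1$ tests. None is $\delta$-locked over $S^\pi$ at any refinement.

**Step 3: an infinite script.** Take a test $Z$ and any finite extension of $w$ over $S^\pi$, of total length $T_0$. We extend it further as follows. Let $E'$ be the set of seeds in $E$ for which $Z$ has held from round $T_0$ to the current end of the script.

If $\mathbb P(E')\ge\alpha\mathbb P(E)$, the current script and $E'$ form a refinement. As $Z$ is not locked there, some further extension over $S^\pi$ decreases $\mathbb P(E')$ by more than $\delta$. After finitely many extensions we have $\mathbb P(E')<\alpha\mathbb P(E)$.

Apply this procedure to the tests in cyclic order forever, appending one extra profile of $S^\pi$ after each application. The result is an infinite script that extends $w$ over $S^\pi$.

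Under this script, the events $E\cap\{Z\text{ holds at all }T\ge T_0\}$ increase with $T_0$. They have probability below $\alpha\mathbb P(E)$ for arbitrarily large $T_0$. Hence

$$\mathbb P(E\cap\{Z\text{ holds eventually}\})\le\alpha\mathbb P(E)$$

for every test $Z$. Also, by the locks, each bound $i$ satisfies

$$\mathbb P\big(E\cap\{\ell_i(T)\ne s_i^*\text{ for some }T\ge|w|\}\big)\le\delta.$$

Removing all these events leaves $E^*\subseteq E$ with

$$\mathbb P(E^*)\ge\tfrac34\mathbb P(E)-n\delta\ge\alpha^n/2.$$

On $E^*$, the following hold under the script:

- every bound opponent's leader is her target from round $|w|$ on;
- no free opponent's leader is eventually equal to a fixed action;
- $M_T<v$ infinitely often.

**Step 4: opponents of the required types.** Choose deterministic times $|w|=t_1<t_2<\cdots$ recursively. Take $t_{q+1}$ so large that, except on a subset of $E^*$ of probability at most $2^{-q}\alpha^n/4$, no free persistent opponent has a single action as her leader throughout the window $[t_q,t_{q+1}]$. This is possible by the second property of $E^*$. Removing the exceptional sets leaves an event $E^{**}$ of probability at least $p_0$.

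Every opponent follows her component of the script through round $|w|$. Afterwards:

- A bound opponent uses FTL.
- A free consistent opponent continues with the script if $\ell_i(|w|)=\bot$, and otherwise uses FTL.
- A free persistent opponent continues with the script until the end of the first window throughout which her leader is a single action. From then on she uses FTL.

These rules are deterministic and use only the opponent's own payoff vectors. They satisfy Definition 1 on every play. Indeed, an opponent who switches to FTL satisfies its conclusion whenever its premise holds, and for one who never switches the premise is false.

On $E^{**}$, induction on the round shows that the actual play follows the script. No free opponent ever switches, and FTL selects the target of each bound opponent. Therefore $M\le v$ on $E^{**}$. ∎

### A.3 Proof of Theorem 4.2

For a complete plan, $S^\pi=\{s^*\}$. A distribution is indistinguishable from $s^*$ exactly when it is supported on $[s^*]$. The maxima defining $d_i$ are thus attained at pure profiles in $[s^*]\cap S_i^\pi$, and $V_\pi$ is the value of $\mathrm{LP}(\pi,[s^*])$. There are at most $n!\,k^n$ complete plans, and each program has polynomial size for fixed $n$.

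Under the compensation policy, each consistent opponent's target is her unique best response in every round. For persistent $i$ and $j\ne s_i^*$, put

$$Y_t=2d_i(x^\eta,s^*)+2\eta+\frac{2|\mathcal A|}\eta\chi_t-r_{ij}(a_t,s_t).$$

The sum $\sum_{t\le T}Y_t$ differs from the cumulative advantage of $s_i^*$ over $j$ by at most $2|\mathcal A|/\eta$.

Condition on the past and on $s_t$, so that $a_t$ has law $x^\eta$. If $s_t\in[s^*]\cap S_i^\pi$, then $r_{ij}(x^\eta,s_t)\le2d_i(x^\eta,s^*)$. If $s_t\notin[s^*]$, then $\chi_t=1$ with probability at least $\eta/|\mathcal A|$, while $r_{ij}\le2$. Hence the conditional mean of $Y_t$ is at least $2\eta$ whenever $s_t\in S_i^\pi$, and it is always at least $-2$.

Suppose the predecessors of $i$ play their targets with frequency one. The strong law for bounded martingale differences gives $\liminf_T\frac1T\sum_{t\le T}Y_t\ge2\eta$ almost surely. So $i$ also plays her target with frequency one. By induction along $\prec$, this holds for all opponents.

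It follows that $\chi_t=1$ with frequency zero, and the average level of each $i$ tends to $d_i(x^\eta,s^*)+\eta$. Therefore, almost surely,

$$M=W_\pi(x^\eta,s^*)-(n+1)\eta.$$

The function $W_\pi(\cdot,s^*)$ is $(n+3)$-Lipschitz in the $\ell_1$ norm, and $\|x-x^\eta\|_1\le2\eta$. Thus $M\ge V_\pi-(3n+7)\eta$.

Finally, consider a dominance solvable policy with action $a^*$, payoff changes $b_i$ and costs $c_i$. Take a complete plan with the same targets, using the order $2\prec3$ for a type-II policy. The dominance conditions give $b_i(s_i^*)+c_i\ge r_{ij}(a^*,s)$ for all $j$ and all $s\in S_i^\pi$. Writing $d_i=d_i(a^*,s^*)$, we get $b_i(s_i^*)+c_i\ge2d_i$, and hence $c_i\ge d_i$. The policy's long-run lead over $i$ is therefore at most

$$(u_1-u_i)(a^*,s^*)-2d_i-\sum_{h\ne i}d_h.$$

So its margin is at most $W_\pi(a^*,s^*)\le V_\pi$. ∎

### A.4 Proof of Theorem 4.3

There are at most $n!\,(k+1)^n$ plans, so in (a) and (b) it suffices to treat one plan.

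**(a)** With no feedback, all distributions are indistinguishable. Hence $V_\pi$ is the value of $\mathrm{LP}(\pi,S)$.

**(b)** Put $z_i(a)=R_i(a)/2$ for bound $i$, and $z_i(a)=0$ for free $i$. Define

$$q_i(a,s)=(u_1-u_i)(a,s)-z_i(a)-\sum_hz_h(a).$$

For fixed $\mu$, the function $W_\pi(\cdot,\mu)$ is the minimum of the linear functions $q_i(\cdot,\nu)$, where $i\in I$ and $\nu\sim\mu$ lies in $\Delta(S^\pi)$. The convex hull of these functions consists of the sums $\sum_i\lambda_iq_i(\cdot,\nu_i)$, with $\lambda\in\Delta(I)$ and each $\nu_i\sim\mu$ in $\Delta(S^\pi)$. The minimax theorem gives

$$V_\pi=\min_{\lambda\in\Delta(I)}\ \min_{\substack{\nu_2,\dots,\nu_{n+1}\in\Delta(S^\pi)\\F\nu_2=\dots=F\nu_{n+1}}}\ \max_a\ \sum_i\lambda_iq_i(a,\nu_i).$$

For fixed $\lambda$, the inner problem is a linear program of polynomial size. Its value is $(n+3)$-Lipschitz in $\lambda$ for the $\ell_1$ norm, because $|q_i|\le n+3$. A grid on $\Delta(I)$ with $O_n(\varepsilon^{-(n-1)})$ points therefore suffices.

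**(c)** Take a graph on $[m]=\{1,\dots,m\}$ with no isolated vertex, adjacency matrix $Q$ and clique number $\theta$. Given an integer $q$ with $2\le q\le m$, deciding whether $\theta\le q$ is coNP-complete. The Motzkin–Straus theorem [16] states that

$$\max_{y\in\Delta([m])}y^\top Qy=1-1/\theta.$$

Put $\tau=1-1/(q+\frac12)$. Let $\mathcal A=S_3=[m]$ and $S_2=\{0\}\cup[m]$, and define the polymatrix game

$$\begin{aligned}
u_1(a,j,l)&=\tau+m\mathbf 1[a=l]-(m+2)\mathbf 1[j\ne0],\\
u_2(a,j,l)&=m\mathbf 1[a=j]+Q_{jl},\qquad\text{where }Q_{0l}=0,\\
u_3(a,j,l)&=-2m\mathbf 1[a=l].
\end{aligned}$$

Division by $2m$ normalizes the payoffs. We compute before this division, and distinguish three kinds of plan.

*Player 2 is not bound to $0$.* Then $S^\pi$ contains a profile with $j\ne0$. At that profile $u_1-u_2\le\tau-2$ for every $a$, so $V_\pi\le\tau-2$.

*Player 2 is bound to $0$ and player 3 to some $l$.* Let $j$ be a neighbor of $l$. For either order and either type of player 3,

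$$2d_2\ge mx_j+1,\qquad2d_3\ge2m(x_l-x_j).$$

The term for player 2 in $W_\pi$ is $\tau+mx_l-2d_2-d_3\le\tau-1$. Hence $V_\pi\le\tau-1$.

*Player 2 is bound to $0$ and player 3 is free.* A distribution $\mu\in\Delta(S^\pi)$ is described by the law $y$ of player 3's action. The signal reveals whether $j=0$, and its law under action $a$ then reveals $y_a$. So $\mu$ is indistinguishable only from itself. Since $u_3\le0$, the minimum in $W_\pi$ is attained by player 2, and

$$W_\pi(x,\mu)=\tau+m\,x^\top y-\max_{j\in[m]}\big(mx_j+(Qy)_j\big).$$

By the minimax theorem,

$$\max_xW_\pi(x,\mu)=\tau+\min_{\lambda\in\Delta([m])}\Big[m\max_a(y_a-\lambda_a)-\lambda^\top Qy\Big].$$

The entries of $Qy$ lie in $[0,1]$, so

$$(\lambda-y)^\top Qy\le\sum_a(\lambda_a-y_a)_+=\sum_a(y_a-\lambda_a)_+\le m\max_a(y_a-\lambda_a).$$

The minimum is thus attained at $\lambda=y$, and $\max_xW_\pi(x,\mu)=\tau-y^\top Qy$. Minimizing over $y$ gives $V_\pi=\tau-1+1/\theta$, which exceeds the value of every other plan. Therefore

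$$V=\frac1\theta-\frac1{q+1/2}.$$

This number is nonzero, and it is positive exactly when $\theta\le q$. By Theorem 4.1, the manipulator can win exactly when $\theta\le q$.

After normalization, $|V|\ge1/(4m^2(m+1))$. An approximation scheme as in (b) would therefore decide the clique problem in polynomial time. ∎

### A.5 Proof of Corollary 5.1

Put $\kappa=v+c$. Add a consistent opponent with a single action and payoff $u_1-\kappa$, and rescale all payoffs. Theorem 4.1 applies to the enlarged game because it does not require the polymatrix form.

Binding the new opponent does not change the value of any plan, so we may leave her free. Her term in $W_\pi$ is $\kappa-\sum_hd_h$. In the original units, the enlarged game therefore has value $V(\kappa)$.

A policy that never manipulates the new opponent has margin $\min\{M,\ \kappa-c_\infty\}$ in the enlarged game. This is at least $v-\varepsilon$ exactly when $M\ge v-\varepsilon$ and $c_\infty\le c+\varepsilon$. Thus statement 1 implies statement 2 by Theorem 4.1(b). Conversely, the policies in Section A.1 never manipulate a free opponent, so statement 2 implies statement 1 by Theorem 4.1(a). ∎
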